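\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\FF}{{\sf F}}
\newcommand{\HH}{{\cal H}}

\begin{document}

\title{Worst-case Fisher information of linear population codes with correlated input:\\
a $(\ln N)^{\log_4 d}$ law for $d\ge 3$ parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$-unit ensembles with response $\bm x=\bm\mu(\theta)+L(\theta)\bm z$. A $d$-dimensional stimulus $\theta$ modulates means, variances and correlations at bounded relative rates, and the input noise $\bm z$ has an arbitrary stimulus-independent density. We determine how much Fisher information a code can guarantee against all such noise at a given stimulus, measuring the Fisher matrix $\FF$ by its trace or by $\det(1+\FF)^{1/d}$. For each fixed $d\ge3$ the answer is $(\ln N)^{\log_4d+o(1)}$. We prove that
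(1) for every such code with $d\ge2$, a weak superstatistical fluctuation of Gaussian input reduces the information to $O((\ln N)^{\log_4d})$, and this noise has no pairwise correlation if only $L$ is modulated,
(2) for $d\ge3$ there are correlation codes for which no noise lowers this exponent, so that the information cannot be made to saturate, and
(3) for a uniformly smooth code, a single noise keeps the information at $N^{o(1)}$ over a whole cube of stimuli.
For $d=2$ we obtain the upper bounds only.
\end{abstract}

\maketitle

\section{Introduction}

The Fisher information of a neuronal ensemble sets the size of the smallest stimulus change that can be decoded from its activity. For $N$ independent units it grows in proportion to $N$. A uniform positive correlation makes the information in the mean of a homogeneous ensemble saturate \cite{Zohary94,Abbott99,Sompolinsky01}, and whether real ensembles saturate is still studied experimentally \cite{Kafashan21}. One proposed escape from saturation is to encode the stimulus in variances and correlations. In Gaussian models such codes can carry information of order $N$ even when the units are correlated \cite{Shamir01,Shamir04}; see also Ref.~\cite{Josic09}.

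Hasegawa \cite{Hasegawa09} went beyond Gaussian noise. He calculated the Fisher matrix of an equicorrelated $q$-Gaussian ensemble for three parameters: the mean, the variance $\sigma_q^2$ and the correlation $s$. (His generalized matrix is $q$ times the ordinary one used here.) He also obtained this ensemble from superstatistics \cite{Beck03}, as a Gaussian whose inverse variance has a $\chi^2$ distribution of rank $n$. His variance element is $N\nu_q/2\sigma_q^4$, and in superstatistics $\nu_q=n/(N+n)$. For fixed $n$ and $0<s<1$, therefore, his whole matrix stays bounded as $N\to\infty$. A fluctuation of the input has removed the advantage of the variance code.

This suggests a general question. Can correlated input, whose statistics do not depend on the stimulus, make every code saturate? If it cannot, how much information can a well designed code keep?

For codes in the mean the answer is known: noise along the derivatives of the tuning curves, the differential correlation of Moreno-Bote {\it et al.}~\cite{Moreno14}, always causes saturation. Yang {\it et al.}~\cite{Yang21} extended this to nonlinear codes by adding a random shift to the stimulus itself. When such a shift is expressed as input noise, however, its law generally depends on the stimulus. In statistics, least favorable distributions are known for location and scale \cite{Huber81} and for the shape of an elliptical distribution \cite{Tyler87}. General group models are treated in Ref.~\cite{Ruckdeschel10}, and Ref.~\cite{Delmas26} discusses when the Gaussian fails to be least favorable. To our knowledge, the worst-case dependence on $N$ has not been found for a general code in variances and correlations.

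In this paper we find it for linear codes with $d\ge3$ parameters. The guaranteed information is neither bounded nor extensive. It grows as $(\ln N)^{\log_4d+o(1)}$, which for three parameters is about $(\ln N)^{0.79}$. The effect comes from noncommutativity. Noise which imitates one modulation exposes its commutators with the others, and these must be imitated in turn. Each doubling of the length of the commutators costs a factor $\sqrt d$, and $N$ units leave room for about $\log_2\ln N$ doublings.

Section II defines the model and states the results. Section III constructs the noise, and Sec.~IV constructs the codes. Section V treats some limiting cases, including the role of the $q$-Gaussian, and Sec.~VI gives the conclusion. The uncertainty relation used in Sec.~IV is proved in the Appendix.

\section{Fisher information matrix of linear codes}

\subsection{Model}

A {\it code} is a response of the form
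\begin{equation}
\bm x=\bm\mu(\theta)+L(\theta)\bm z,\qquad \theta\in\mathbb R^d,\quad \bm z\in\mathbb R^N,
\end{equation}
with $\bm\mu$ and $L$ differentiable and $L$ invertible. The noise $\bm z$ has a probability density function (PDF) $p$ which does not depend on $\theta$. No moments or symmetries of $p$ are assumed. The ensemble of Ref.~\cite{Hasegawa09} has this form, with $L$ the square root of the equicorrelated matrix and $p$ a spherical $q$-Gaussian.

Fix an operating point $\theta$, and undo the affine map belonging to it. A small change of the stimulus then acts as $\bm z\to\bm z+\sum_ad\theta_a(A_a\bm z+\bm b_a)$, where $A_a=L^{-1}\partial_aL$ and $\bm b_a=L^{-1}\partial_a\bm\mu$. We represent a pair $(A,\bm b)$ by the {\it generator}
\begin{equation}
Y=\begin{pmatrix}A&\bm b/\sqrt N\\0&0\end{pmatrix},
\end{equation}
which acts on the column $(\bm z,\sqrt N)$. The code is {\it admissible} if $\|Y_a\|\le1$ for $a=1,\dots,d$, where $\|\cdot\|$ is the operator norm. This condition fixes the unit of the stimulus.

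The Fisher information along $Y$ is
\begin{equation}
F_p(Y)=4\int\Big[(A\bm z+\bm b)\cdot\nabla\sqrt p+\tfrac12(\tr A)\sqrt p\Big]^2d\bm z .
\label{eq:F}
\end{equation}
The bracket is understood as a distribution, and $F_p(Y)=\infty$ if it is not square integrable. The Fisher matrix $\FF=(F_{aa'})$ is defined by $c^T\FF c=F_p(\sum_ac_aY_a)$. For a centered Gaussian with covariance $S$, the usual formula gives
\begin{equation}
F_p(Y)=\bm b^TS^{-1}\bm b+\tfrac12\tr\big\{[S^{-1}(AS+SA^T)]^2\big\}
\le N\|S^{-1}\|(1+2\|S\|)\|Y\|^2 .
\label{eq:gauss}
\end{equation}

We measure $\FF$ by either side of the arithmetic--geometric mean inequality
\begin{equation}
\det(1+\FF)^{1/d}\le1+\frac1d\tr\FF ,
\label{eq:amgm}
\end{equation}
both sides being $\infty$ if some $F_{aa}=\infty$. The trace averages the information over directions of stimulus change. The quantity $\frac12\ln\det(1+\FF)$ is the customary Fisher approximation to the mutual information for a unit Gaussian prior \cite{Brunel98,Huang16}. The {\it guaranteed information} is
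\begin{equation}
\Phi_d(N)=\sup_{\text{admissible codes}}\ \inf_p\ \det(1+\FF)^{1/d}.
\end{equation}

\subsection{Results}

Throughout we write $\alpha=\log_4d$.

\begin{theorem}\label{th:up}
Let $d,N\ge2$, $0<\eta\le1/10$ and $k=\lceil\ln N/(2\ln\eta^{-1})\rceil$. For every admissible code there is a PDF $p$ such that, at the operating point,
\begin{equation}
F_{aa}\le272\,d^3\eta^{-2}(2ek)^{\alpha}\qquad(a=1,\dots,d).
\label{eq:up}
\end{equation}
This PDF is a mixture of Gaussians with means of length at most $\eta\sqrt N$ and covariances within $6\eta$ of the identity in operator norm. If all $\bm b_a$ vanish, $p$ has zero mean and its covariance is exactly the identity.
\end{theorem}

\begin{theorem}\label{th:low}
Let $d\ge3$ and $\varepsilon>0$. For all sufficiently large $N$ there is an admissible code, with $\bm b_a=0$ and with $A_a$ of zero diagonal, such that for every PDF $p$, at the operating point,
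\begin{equation}
\det(1+\FF)^{1/d}\ge(\ln N)^{\alpha-\varepsilon}.
\end{equation}
\end{theorem}

Taking $\eta=1/10$ and using Eq.~(\ref{eq:amgm}), we obtain our main result:
\begin{equation}
\Phi_d(N)=(\ln N)^{\log_4d+o(1)}\qquad(d\ge3\text{ fixed},\ N\to\infty).
\label{eq:main}
\end{equation}
The same law holds with $\tr\FF$ in place of $\det(1+\FF)^{1/d}$.

The noise of Theorem~\ref{th:up} is adapted to one operating point. A weaker bound holds over a whole range of stimuli.

\begin{corollary}\label{cor}
Fix $d$, and for each $N$ let a code be given on $[0,1]^d$. Suppose that each partial derivative of $Y_a(\theta)$, of every order including zero, is bounded in norm uniformly in $\theta$ and $N$. Then there are PDFs, independent of $\theta$, for which $\sup_\theta\tr\FF(\theta)\le N^{o(1)}$.
\end{corollary}

\section{Superstatistical noise}

In this section we prove Theorem~\ref{th:up} and Corollary~\ref{cor}. The noise is
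\begin{equation}
\bm z=g\bm y,\qquad g=e^{\xi_1H_1}e^{\xi_2H_2}\cdots e^{\xi_MH_M},
\label{eq:g}
\end{equation}
where $g$ is regarded as an affine map, $\bm y$ is a centered Gaussian with covariance $S$, and the $H_j$ are iterated commutators of the $Y_a$. The variables $\xi_j$ are independent of one another and of $\bm y$, with densities
\begin{equation}
f_j(\xi)=\sigma_j^{-1}\cos^2(\pi\xi/2\sigma_j),\qquad|\xi|\le\sigma_j .
\end{equation}
This is the least informative density on an interval \cite{Bickel81}, and $\int f_j'^2/f_j=\pi^2/\sigma_j^2$. We now choose $H_j$, $\sigma_j$ and $S$.

\subsection{Choice of the commutators}

We use Lazard's elimination procedure \cite{Reutenauer93}; the associated products of exponentials appear in control theory \cite{Sussmann86}. We keep a list of formal commutator expressions, starting with $Y_1,\dots,Y_d$. The degree $|v|$ of an expression is its number of letters. At step $j$ we take an entry $H_j$ of least degree, remove it, and replace every other entry $v$ by
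\begin{equation}
v,\quad[H_j,v],\quad[H_j,[H_j,v]],\quad\dots
\end{equation}
We stop when all degrees exceed $k$.

A step changes the sum $K=\sum_vd^{-|v|}$ into $(K-d^{-|H_j|})/(1-d^{-|H_j|})$. Hence $K$ stays equal to 1, and every list has at most $d^n$ entries of degree $n$. Removing an entry of degree $n$ creates only entries of degree at least $2n$. Thus at most $d^n$ of the $H_j$ have degree $n$, and the procedure is finite.

Define $\rho$ and $\lambda_n$ by
\begin{equation}
4d^{3/2}(2ek)^{\alpha/2}\rho=\eta,\qquad\lambda_n=\rho\,n\,d^{n/2},
\label{eq:rho}
\end{equation}
and define weights $W$ and widths $\sigma_j$ recursively by
\begin{equation}
W(Y_a)=1,\qquad\sigma_j=\lambda_{|H_j|}W(H_j),\qquad W([H_j,v])=\sigma_jW(v).
\end{equation}
Let $\chi(n)=\frac\alpha2n\ln n$ for $n\le2k$, continued by its tangent line for $n>2k$. This function is convex, and $\chi(n)\le\frac\alpha2n\ln(2ek)$. We claim that every entry of degree $n$ satisfies
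\begin{equation}
W(v)\le(2\rho)^{n-1}e^{\chi(n)}/n .
\label{eq:W}
\end{equation}
This holds for $n=1$. Any other entry is $[H_j,v]$ with $i=|H_j|\le k$ and $i'=|v|\ge i$. By convexity,
\[
\chi(i+i')-\chi(i)-\chi(i')\ge\chi(2i)-2\chi(i)=\tfrac i2\ln d .
\]
This is the step that determines $\alpha$. By induction,
\[
W([H_j,v])\le\frac{(2\rho)^{i+i'-1}d^{i/2}e^{\chi(i)+\chi(i')}}{2i'}
\le\frac{(2\rho)^{i+i'-1}e^{\chi(i+i')}}{i+i'},
\]
which proves Eq.~(\ref{eq:W}). An entry of degree $n$ has norm at most $2^{n-1}$, so Eqs.~(\ref{eq:rho}) and (\ref{eq:W}) give
\begin{equation}
W(v)\|v\|\le\frac{\eta^nd^{-3n/2}}{4\rho n}.
\label{eq:Wn}
\end{equation}

It follows that $\sum_j\sigma_j\|H_j\|\le\sum_{n\ge1}\eta^n/4\le\eta/2$, and hence $\|g-1\|\le\eta$. Writing $g\bm y=G\bm y+\bm m$, we have $\|G-1\|\le\eta$ and $|\bm m|\le\eta\sqrt N$.

The linear map $S\mapsto E[GSG^T]$ on symmetric matrices is within $2\eta+\eta^2\le0.21$ of the identity map. By the Neumann series, there is an $S$ with $E[GSG^T]=1$ and $\|S-1\|\le2.7\eta$. We use this $S$. Then $\|GSG^T-1\|\le6\eta$. If all $\bm b_a=0$, then $\bm m=0$, and $\bm z$ has zero mean and unit covariance. Finally, the right side of Eq.~(\ref{eq:gauss}) is at most $5N\|Y\|^2$.

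\subsection{Calculation of the Fisher information}

Fix $a$ and put $R_0=Y_a$. Suppose that $R_{j-1}$ is a linear combination of the entries present before step $j$, and that the coefficient of each $v$ depends only on $\xi_1,\dots,\xi_{j-1}$ and is at most $W(v)$ in absolute value. Separate the entry $H_j$ by writing $R_{j-1}=c_jH_j+R'$. Then
\begin{equation}
R_{j-1}e^{\xi_jH_j}=c_j\frac{\partial}{\partial\xi_j}e^{\xi_jH_j}+e^{\xi_jH_j}R_j,
\qquad R_j=\sum_{i\ge0}\frac{(-\xi_j)^i}{i!}({\rm ad}\,H_j)^iR' ,
\end{equation}
and $R_j$ has the same property for the next list. The series converge absolutely by Eq.~(\ref{eq:Wn}). With $R=R_M$ we obtain
\begin{equation}
Y_ag=\sum_jc_j\frac{\partial g}{\partial\xi_j}+gR,\qquad|c_j|\le W(H_j),\qquad
\|R\|\le\sum_{n>k}\frac{\eta^n}{4\rho}\le\frac1{4\rho\sqrt N}.
\label{eq:dec}
\end{equation}

Differentiate the Gaussian PDF of $g\bm y$ with respect to $g$ in the direction (\ref{eq:dec}), average over the $\xi_j$, and integrate by parts. Since $c_j$ does not depend on $\xi_j$, the score of $p$ along $Y_a$ is the conditional expectation, given $\bm z$, of
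\begin{equation}
-\sum_jc_j\frac{f_j'(\xi_j)}{f_j(\xi_j)}+\psi_R(\bm y).
\end{equation}
Here $\psi_R$ is the score of the Gaussian $\bm y$ along $R$. The $j$th term has zero mean given $\xi_1,\dots,\xi_{j-1}$, and the last has zero mean given all the $\xi_j$. The terms are therefore orthogonal, and
\begin{equation}
F_{aa}\le\pi^2\sum_{n=1}^k\frac{d^n}{\lambda_n^2}+5N\,E\|R\|^2
\le\Big(\frac{\pi^4}6+\frac5{16}\Big)\frac1{\rho^2}\le\frac{17}{\rho^2}.
\end{equation}
By Eq.~(\ref{eq:rho}) this is Eq.~(\ref{eq:up}), and Theorem~\ref{th:up} is proved.

\subsection{A range of stimuli}

By convexity of the Fisher information, the same noise satisfies
\begin{equation}
F_p(Y)\le5N\,E\|g^{-1}Yg\|^2\le8N\|Y\|^2
\label{eq:crude}
\end{equation}
for every generator $Y$. To prove Corollary~\ref{cor}, fix $\varepsilon>0$ and put $k=\lceil1/(2\varepsilon)\rceil$. Divide the cube into $O(N^{\varepsilon d})$ cells of side at most $N^{-\varepsilon}$. On each cell, $Y_a(\theta)$ differs from its Taylor polynomial of degree $k$ by $O(N^{-1/2})$.

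The Taylor coefficients of all cells form a set of $d'=O(N^{\varepsilon d})$ generators of bounded norm. We normalize them and apply Theorem~\ref{th:up} with $\eta=N^{-\varepsilon}$. Since $\sqrt{F_p}$ is a seminorm, Eqs.~(\ref{eq:up}) and (\ref{eq:crude}) give
\begin{equation}
\sup_\theta\tr\FF(\theta)=O\big(N^{2\varepsilon+\varepsilon d[3+\log_4(2ek)]}\big).
\end{equation}
The exponent tends to zero with $\varepsilon$. Letting $\varepsilon\to0$ slowly with $N$ proves the corollary.

\section{Codes that do not saturate}

In this section we prove Theorem~\ref{th:low}. All generators have $\bm b=0$, and we identify them with their matrices $A$.

\subsection{Two lemmas}

Call $p$ {\it regular} if $\sqrt p$ is Lipschitz and has compact support. Marginals of a regular PDF are regular, by the triangle inequality in $L^2$. It suffices to treat regular $p$. Indeed, if all $F_{aa}$ are finite, we may cut $\sqrt p$ off smoothly at a large radius, mollify it and normalize it. The vector fields are linear, so by Friedrichs' lemma \cite{Friedrichs44} the brackets in Eq.~(\ref{eq:F}) converge in $L^2$, and $\FF$ converges.

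Let $h_p(g)$ be the $L^2$ distance between the square roots of the PDFs of $\bm z$ and $g\bm z$. Since $g$ acts unitarily on square roots of PDFs,
\begin{equation}
h_p(gg')\le h_p(g)+h_p(g'),\qquad h_p(g^{-1})=h_p(g),\qquad
h_p(e^{\tau A})\le\tfrac12|\tau|\sqrt{F_p(A)} .
\label{eq:h}
\end{equation}
If $g$ is block diagonal, passing to the marginal on one block does not increase this Hellinger distance.

The first lemma is a simple case of H\"ormander's commutator estimate \cite{Hormander67}. What matters is that its constant does not depend on the dimension.

\begin{lemma}\label{lem:comm}
Suppose that all products of more than $l$ factors taken from the matrices $U,V$ vanish. Let $i,j\ge1$. If $h_p(e^{\tau U})\le K|\tau|^{1/i}$ and $h_p(e^{\tau V})\le K|\tau|^{1/j}$ for all $\tau$, then $h_p(e^{\tau[U,V]})\le C_lK|\tau|^{1/(i+j)}$ for all $\tau$.
\end{lemma}

{\it Proof.} The free nilpotent Lie group of step $l$ on two generators is generated by their one-parameter subgroups. Hence there is an identity $e^{[U,V]}=\prod_\nu e^{s_\nu U}e^{t_\nu V}$, with finitely many numbers $s_\nu,t_\nu$ depending only on $l$. Replace $U,V$ by $\lambda^iU,\lambda^jV$ with $\lambda=|\tau|^{1/(i+j)}$, and use Eq.~(\ref{eq:h}). \hfill$\square$

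\medskip
The second lemma is an uncertainty relation. We write $s_1\ge s_2\ge\cdots$ for singular values and $\hat\phi$ for the unitary Fourier transform.

\begin{lemma}\label{lem:unc}
Let $\phi$ be a unit vector of $L^2(\mathbb R^n)$. Let $\bm y$ and $\bm\omega$ have PDFs $|\phi|^2$ and $|\hat\phi|^2$, both with finite first moments. Put $u=U\bm\omega$ and $v=V\bm y$, with $U,V$ linear. The following hold with an absolute constant $C$.

(a) If $u$ and $v$ are scalars, then $E\ln|u|+E\ln|v|\ge\ln|UV^T|-C$.

(b) Let $u$ and $v$ be $m\times m$ matrices, so that $UV^T$ is $m^2\times m^2$. Let $r$ and $R\le m^2$ be positive integers with $\delta=3mr/R<1$, and put $\gamma=s_r^{1-\delta}s_1^{\delta}$. Then
\begin{equation}
E\ln\gamma(u)+E\ln\gamma(v)\ge\ln s_R(UV^T)+\ln(R/m)-C .
\label{eq:unc}
\end{equation}
\end{lemma}

Part (a) is Beckner's logarithmic uncertainty principle \cite{Beckner95} without its sharp constant. The gain $\ln(R/m)$ in part (b) is what will grow with $N$. Both parts are proved in the Appendix.

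\subsection{A ring of layers}

Let $D\ge2$ and $T=2^J$. We arrange units in layers $t\in\mathbb Z/3T\mathbb Z$. For $t=\nu T+i$ with $0\le i<T$, layer $t$ has one unit for each word of length $\min(i,T-i)$ in $D$ letters. Let $\HH_t$ be the Euclidean space with these units as its basis, and let $\HH=\bigoplus_t\HH_t$. The layers $0$, $T$ and $2T$ have one unit each.

For a letter $w$, define $\Gamma_t(w):\HH_t\to\HH_{t+1}$ as follows. If $i<T/2$, it appends $w$. If $i\ge T/2$, it deletes the last letter when that letter is $w$, and gives zero otherwise. The {\it color} $c(t)$ records $t\bmod3$ and whether $T$ divides $t$. There are six colors, and each of the layers $0,T,2T$ is the only one of its color. Put
\begin{equation}
B_{c,w}=\sum_{t:\,c(t)=c}\Gamma_t(w).
\end{equation}
Let $\HH^{(t)}$ be the sum of all layers congruent to $t$ modulo 3. The $B_{c,w}$ are elementary block matrices with respect to these three spaces. Such matrices, with noncommuting entries, are familiar from constructions of expanders \cite{Kassabov07}.

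Let $I=[t,t+2^j)\subset[0,3T)$ be a dyadic interval, so that $2^j$ divides $t$, with $0\le j\le J$. For a word $\bm w=(w_i)_{i\in I}$ define
\begin{equation}
B_I(\bm w)=B_{c(t+2^j-1),\,w_{t+2^j-1}}\cdots B_{c(t),\,w_t}.
\end{equation}
This matrix maps $\HH^{(t)}$ to the different space $\HH^{(t+2^j)}$, and it vanishes on the orthogonal complement of $\HH^{(t)}$.

Let $p$ be a regular PDF on $\HH$. Fourier transform $\sqrt p$ in the variables of $\HH^{(t+2^j)}$ and take the squared modulus. This gives a joint law for $\bm x\in\HH^{(t)}$ and a wave vector $\bm k\in\HH^{(t+2^j)}$. By Plancherel's theorem, the law of $(\bm x,\bm k)$ is the same whether or not the third group of variables is transformed. Define the random array
\begin{equation}
\Omega_I(\bm w)=\bm k\cdot B_I(\bm w)\bm x .
\end{equation}
For $j\ge1$, splitting $\bm w$ into halves makes $\Omega_I$ an $m_j\times m_j$ matrix, where $m_j=D^{2^{j-1}}$.

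For a nonnegative function $X$ of the array, write
\begin{equation}
\langle X\rangle_j=\frac1{3T}\sum_{|I|=2^j}E\ln X(\Omega_I),\qquad
\Lambda=\langle\max\rangle_0 ,
\end{equation}
where $\max$ denotes the largest absolute entry. Since $p$ is regular, $\bm x$ is bounded and $\bm k$ has a finite second moment. The averages used below are therefore well defined in $[-\infty,\infty)$.

\begin{proposition}\label{pr:ring}
For all large $J$ and every regular PDF on $\HH$,
\begin{equation}
\Lambda\ge\tfrac14J\ln D-C\ln J ,
\end{equation}
where $C$ and the threshold for $J$ depend only on $D$.
\end{proposition}

{\it Proof.} Let $I=[t,t+2^{j+1})$ have halves $I'$ and $I''$. The three groups of variables are $\bm x\in\HH^{(t)}$, $\bm y\in\HH^{(t+2^j)}$ and, after a Fourier transform, $\bm k\in\HH^{(t+2^{j+1})}$. Condition on $(\bm x,\bm k)$. What remains is a normalized function $\phi$ of $\bm y$, with conjugate variable $\bm\omega$. Put
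\begin{equation}
(U\bm\omega)_{\bm w'}=\bm\omega\cdot B_{I'}(\bm w')\bm x,\qquad
(V\bm y)_{\bm w''}=\bm k\cdot B_{I''}(\bm w'')\bm y .
\end{equation}
After averaging over $(\bm x,\bm k)$, these arrays have the laws of $\Omega_{I'}$ and $\Omega_{I''}$. Moreover,
\begin{equation}
(UV^T)_{\bm w'\bm w''}=\bm k\cdot B_{I''}(\bm w'')B_{I'}(\bm w')\bm x=\Omega_I(\bm w'\bm w'').
\label{eq:UV}
\end{equation}

Apply Lemma~\ref{lem:unc}(a) to the row and column of the largest entry of $\Omega_I$. Averaging and summing over $I$ gives $\langle\max\rangle_{j+1}\le\langle\max\rangle_j+C2^{-j}$. Since $s_1\le m_j\max$ and $2^{-j}\ln m_j=\frac12\ln D$, there is a constant $C_1=C_1(D)$ such that
\begin{equation}
\langle s_1\rangle_j\le\Lambda^*:=\Lambda+C_1\qquad(1\le j\le J).
\label{eq:s1}
\end{equation}

Next consider $I=[\nu T,(\nu+1)T)$. The first color of $I$ occurs only once in the ring. Hence $B_I(\bm w'\bm w'')$ vanishes unless $\bm w''$ is the reverse of $\bm w'$, in which case it simply sends the unit of layer $\nu T$ to that of layer $(\nu+1)T$. Thus $\Omega_I$ is a permutation matrix multiplied by $x_\nu k_{\nu+1}$, where $x_\nu$ and $k_\nu$ are the coordinate and the wave number of the unit in layer $\nu T$. By Lemma~\ref{lem:unc}(a), $E\ln|x_\nu|+E\ln|k_\nu|\ge-C$. Summing around the ring, we get
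\begin{equation}
\langle s_{m_J}\rangle_J\ge-C .
\label{eq:top}
\end{equation}
In particular $\Lambda^*$ is finite.

Let $Z$ be the power of $D$ in $[3J^2,3DJ^2)$, and put
\begin{equation}
r_j=m_jZ^{j-J},\qquad\delta=3/Z\le J^{-2},\qquad j_0=\lceil2\log_2J\rceil .
\end{equation}
For large $J$ we have $m_{j_0}\ge D^{J^2/2}\ge Z^J$, so $r_j$ is a positive integer for $j_0\le j\le J$. Since $m_{j+1}=m_j^2$, we have $3m_jr_j/r_{j+1}=\delta$ and $r_{j+1}/m_j\ge m_jZ^{-J}$. Apply Lemma~\ref{lem:unc}(b) to Eq.~(\ref{eq:UV}) with $m=m_j$, $r=r_j$ and $R=r_{j+1}$. Together with Eq.~(\ref{eq:s1}), it yields
\begin{equation}
(1-\delta)\langle s_{r_j}\rangle_j+\delta\Lambda^*\ge
\langle s_{r_{j+1}}\rangle_{j+1}+\tfrac14\ln D-2^{-j-1}(J\ln Z+C)
\end{equation}
for $j_0\le j<J$. By downward induction from Eq.~(\ref{eq:top}), all these averages are finite. The numbers $\Delta_j=\Lambda^*-\langle s_{r_j}\rangle_j$ are nonnegative, and they obey
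\begin{equation}
\Delta_{j+1}\ge(1-\delta)\Delta_j+\tfrac14\ln D-2^{-j-1}(J\ln Z+C).
\end{equation}
The last terms have a bounded sum over $j\ge j_0$, and $(1-\delta)^J\ge1-1/J$. Hence
\[
\Delta_J\ge\tfrac14(1-1/J)(J-j_0)\ln D-C .
\]
Finally $\Lambda^*\ge\Delta_J-C$ by Eq.~(\ref{eq:top}). \hfill$\square$

\subsection{Driving the ring with $d$ parameters}

We now obtain the $6D$ matrices $B_{c,w}$ as commutators of $d$ matrices. Let $n$ be a large even integer and $\ell=dn$. In this subsection, constants may depend on $d$ and $n$ but not on $J$.

The {\it content} of a word in $d$ letters is the vector of its letter counts. Put
\begin{equation}
\kappa^{(0)}=(n-1,n,n+1,n,\dots,n),\qquad\kappa^{(1)}=\kappa^{(2)}=(n,\dots,n),
\end{equation}
with the upper index read modulo 3, and let $\kappa=\kappa^{(0)}+\kappa^{(1)}+\kappa^{(2)}$. The first three entries of $\kappa$ are $3n-1$, $3n$ and $3n+1$, which are pairwise coprime.

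The free Lie algebra is spanned by nested commutators $[a_\ell,[\dots,[a_2,a_1]\dots]]$ of letters. By Witt's formula \cite{Reutenauer93}, its component of content $(\beta_a)$ and degree $\ell$ has dimension
\begin{equation}
\frac1\ell\sum_{i\,|\gcd(\beta_a)}\text{M\"ob}(i)\,\frac{(\ell/i)!}{\prod_a(\beta_a/i)!},
\end{equation}
where M\"ob is the M\"obius function. For the contents $\kappa^{(t)}$, Stirling's formula shows that this is $d^{\ell}\ell^{-O(d)}$. We may therefore fix $D$ with
\begin{equation}
\ln D=\ell\ln d-O(d\ln\ell)
\label{eq:D}
\end{equation}
and choose $6D$ linearly independent nested commutators $P_{c,w}$, where $P_{c(t),w}$ has content $\kappa^{(t)}$. We regard them as linear combinations of words of length $\ell$. Choose linear functionals $P^*_{c,w}$ dual to them, each vanishing on all words whose content differs from that of $P_{c,w}$.

Enlarge $\HH$ to the space $\tilde\HH$ which has one copy $\HH_t\otimes u$ of $\HH_t$ for each word $u$ of length $|u|<\ell$ in $d$ letters. The copies with the empty word form $\HH$. For $\bm x\in\HH_t$ define
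\begin{equation}
A_a(\bm x\otimes u)=
\begin{cases}
\bm x\otimes au,&|u|<\ell-1,\\[2pt]
\sum_wP^*_{c(t),w}(au)\,\Gamma_t(w)\bm x\ \in\HH_{t+1},&|u|=\ell-1 .
\end{cases}
\label{eq:A}
\end{equation}
These matrices have zero diagonal, $\|A_a\|\le C$, and
\begin{equation}
\dim\tilde\HH\le3Td^{\ell}D^{T/2}\le e^{CT}.
\label{eq:dim}
\end{equation}
A product of $\ell$ of the $A_a$ preserves $|u|$. Hence $P_{c,w}(A_1,\dots,A_d)$ is block diagonal with respect to $\HH\oplus\HH^\perp$. By duality, its block on $\HH$ is $B_{c,w}$.

We must check the hypothesis of Lemma~\ref{lem:comm} at each step in the formation of $P_{c,w}$. The idea is that the relevant pairs generate nilpotent algebras although the whole set need not, as in Golod's algebras \cite{Golod64}. This is where $d\ge3$ is used.

Each $A_a$ maps each copy $\HH_t\otimes u$ into a single copy. Apart from at most $2\ell$ factors at its ends, a nonzero product of the $A_a$ therefore consists of consecutive complete passages from $\HH_t$ to $\HH_{t+1}$. By Eq.~(\ref{eq:A}), such a passage has content $\kappa^{(t)}$. So the content of a nonzero product is $\nu\kappa+O(1)$ for some integer $\nu\ge0$.

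Let $[A_a,Q]$ be one step in the formation of $P_{c,w}$, and let $Q$ have content $\beta$. Then $0\le\beta_i<\kappa_i$ for all $i$. Take distinct $i,j\in\{1,2,3\}\setminus\{a\}$. If a product of $\nu'$ factors $Q$ and any number of factors $A_a$ is nonzero, then
\begin{equation}
\nu'(\beta_i,\beta_j)=\nu(\kappa_i,\kappa_j)+O(1).
\end{equation}
Since $\kappa_i$ and $\kappa_j$ are coprime, $(\beta_i,\beta_j)$ is either zero or not parallel to $(\kappa_i,\kappa_j)$. In both cases $\nu$ is bounded, and so is the length of the product. Lemma~\ref{lem:comm} thus applies with $l$ independent of $J$.

\begin{proposition}\label{pr:block}
Let $d\ge3$ and $\varepsilon>0$. One can choose $n$ so that the following holds for all large $J$. If a regular PDF $p$ on $\tilde\HH$ and numbers $\zeta_a\ge1$ satisfy $h_p(e^{\tau A_a})\le|\tau|\sqrt{\zeta_a}$ for all $a$ and $\tau$, then
\begin{equation}
\prod_a\zeta_a\ge T^{d(\alpha-\varepsilon)} .
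\end{equation}
\end{proposition}

{\it Proof.} Apply Lemma~\ref{lem:comm} $\ell-1$ times, starting from the matrices $A_a/\sqrt{\zeta_a}$, and then pass to the marginal $p_0$ on $\HH$. With $K_t=\prod_a\zeta_a^{\kappa^{(t)}_a/2}$, we get
\begin{equation}
h_{p_0}\big(e^{\tau B_{c(t),w}/K_t}\big)\le C|\tau|^{1/\ell}.
\end{equation}
The map on the left translates the variables of $\HH^{(t+1)}$ by $\tau B_{c(t),w}\bm x/K_t$. The square of the left side is therefore $2E[1-\cos(\tau\Omega/K_t)]$, where $\Omega=\Omega_{\{t\}}(w)$ is formed from $p_0$. Averaging over $0\le\tau\le2/\lambda$ gives
\begin{equation}
{\rm Prob}(|\Omega|\ge\lambda K_t)\le C\lambda^{-2/\ell}\qquad(\lambda>0).
\end{equation}
It follows that $E\ln\max_w|\Omega_{\{t\}}(w)|\le\ln K_t+C$. Averaging over $t$ and using $\kappa_a\le3n+1$, we find
\begin{equation}
\Lambda\le\frac{3n+1}6\sum_a\ln\zeta_a+C .
\end{equation}
Proposition~\ref{pr:ring} now gives
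\begin{equation}
\sum_a\ln\zeta_a\ge\frac{3\ln D}{2(3n+1)}\,J-C\ln J .
\end{equation}
By Eq.~(\ref{eq:D}), the coefficient of $J$ tends to $\frac d2\ln d=d\alpha\ln2$ as $n\to\infty$. Since $T=2^J$, the claim follows. \hfill$\square$

\subsection{The determinant}

Proposition~\ref{pr:block} bounds the product of the diagonal elements of $1+\FF$. To bound the determinant, we include rotated copies of the code. Let ${\cal O}$ be a net of mesh $T^{-d\alpha}$ in the orthogonal group $O(d)$, with at most $T^{C}$ points. Take one copy of $\tilde\HH$ for each $O\in{\cal O}$, and put
\begin{equation}
\hat A_a=\bigoplus_{O\in{\cal O}}\ \sum_{a'}O_{aa'}A_{a'} .
\end{equation}
By Eq.~(\ref{eq:dim}) this uses at most $e^{CT}$ units. Given a large $N$, choose the largest $T=2^J$ with $e^{CT}\le N$, so that $T\ge\ln N/(2C)$. Let the $\hat A_a$ vanish on the remaining units.

Let $p$ be any regular PDF on $\mathbb R^N$, and let $\FF$ be its Fisher matrix for the $\hat A_a$, with eigenvalues $\varphi_1\ge\dots\ge\varphi_d$. We claim that
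\begin{equation}
\det(1+\FF)\ge T^{d(\alpha-\varepsilon)} .
\label{eq:det}
\end{equation}
This is clear if $\varphi_1>T^{2d\alpha}$. Otherwise, choose $O\in{\cal O}$ whose columns $o_a$ are within $T^{-d\alpha}$ of an orthonormal eigenbasis. Then
\[
o_a^T\FF o_a\le2\varphi_a+2T^{-2d\alpha}\varphi_1\le2(1+\varphi_a).
\]
On the copy labeled $O$, the generator in the direction $o_a$ acts as $A_a$. By Eq.~(\ref{eq:h}), the marginal on this copy satisfies the hypothesis of Proposition~\ref{pr:block} with $\zeta_a=1+\varphi_a$. This proves Eq.~(\ref{eq:det}).

Dividing the $\hat A_a$ by a constant makes their norms at most 1, and changes $\det(1+\FF)$ by at most a constant factor. They are then the generators at $\theta=0$ of the admissible code
\begin{equation}
\bm x=\Big(1-\sum_a\theta_a\hat A_a\Big)^{-1}\bm z .
\label{eq:code}
\end{equation}
Since $\varepsilon$ was arbitrary, Theorem~\ref{th:low} follows.

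\section{Discussion}

For small $\theta$, Eq.~(\ref{eq:code}) is the steady state of the linear Langevin model $d\bm x/dt=-\bm x+\sum_a\theta_a\hat A_a\bm x+\bm z$ with a static random input. The stimulus gates the couplings between units. If the input has zero mean and unit covariance, the means and variances do not change to first order in $\theta$, so this is a correlation code. We add comments on three limiting cases and on the scope of the results.

\vspace{0.3cm}\noindent{\bf Commuting modulations}

If the $Y_a$ commute, take $g=\exp(\sum_a\xi_aY_a)$ in Eq.~(\ref{eq:g}), with a common width $\sigma$. Then Eq.~(\ref{eq:dec}) reduces to $Y_ag=\partial g/\partial\xi_a$, and $F_{aa}\le\pi^2/\sigma^2$ for every $N$. This covers all codes with $d=1$, codes in the individual variances of the units, and the pair $(\sigma_q^2,s)$ of Ref.~\cite{Hasegawa09}. It also covers all codes in the mean, for which it is the mechanism of Ref.~\cite{Moreno14}. The growth in Eq.~(\ref{eq:main}) cannot appear in any of these models.

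\vspace{0.3cm}\noindent{\bf The $d$ dependence}

The exponent $\log_4d$ equals 1 for $d=4$ and 2 for $d=16$. Equation~(\ref{eq:up}) also applies when $d$ grows with $N$. Taking $\eta=N^{-\varepsilon}$ in it shows that an admissible code with $N^{o(1)}$ parameters can guarantee only $N^{o(1)}$ information. Thus the extensive information found for Gaussian correlation codes with few parameters is fragile. By Theorem~\ref{th:up}, it can be lost without changing the mean or the covariance of the response at any stimulus.

\vspace{0.3cm}\noindent{\bf The $q$ dependence}

The situation is different when all correlations are used. Let the $A_a$ form a Hilbert--Schmidt orthonormal basis of the traceless symmetric matrices. For regular $p$, the score along $A_a$ is $-\tr(A_aX)$, where $X=1+\bm z(\nabla\ln p)^T$. The squared norm of the symmetric part of $X$ is at least $\tr X^2$, and so
\begin{equation}
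\tr\FF\ge E\Big[\tr X^2-\frac{(\tr X)^2}N\Big]
=\Big(1-\frac1N\Big)E\big[(\bm z\cdot\nabla\ln p)^2\big]\ge N(N-1).
\label{eq:sum}
\end{equation}
The last step uses $E[\bm z\cdot\nabla\ln p]=-N$. By approximation, $\tr\FF\ge N(N-1)$ for every PDF.

For the $q$-Gaussian, Hasegawa's correlation element at $s=0$ and rotational symmetry give $\tr\FF=(N-1)(N+2)/q$. This tends to $N(N-1)$ as $q\to1+2/N$. At the end of its range, therefore, the $q$-Gaussian approaches the least favorable noise for this code among all PDFs, and the loss relative to Gaussian noise is only a factor $N/(N+2)$. Within elliptical distributions, this factor is due to Tyler \cite{Tyler87}.

\vspace{0.3cm}\noindent{\bf Scope}

Theorem~\ref{th:low} concerns the determinant and the trace. It cannot hold for the smallest eigenvalue of $\FF$, because any single direction of the stimulus can be made to saturate, as in the commuting case. For $d=2$, Theorem~\ref{th:up} gives $\Phi_2(N)=O(\sqrt{\ln N})$, and we do not know whether $\Phi_2$ is unbounded. We have also not determined the size of the $o(1)$ in Eq.~(\ref{eq:main}).

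\section{Conclusion}

We have studied admissible linear codes with a fixed number $d$ of parameters, under arbitrary stimulus-independent input densities. The results are as follows.
(i) For $d\ge2$, weak superstatistical noise reduces the Fisher information of any such code at a given stimulus to $O((\ln N)^{\log_4d})$.
(ii) When the mean is not modulated, this noise needs no pairwise correlation.
(iii) For uniformly smooth codes, one noise reduces the information to $N^{o(1)}$ over a whole cube of stimuli.
(iv) Commuting codes can be made to saturate at a given stimulus. For $d\ge3$ there are correlation codes which cannot, and which keep $(\ln N)^{\log_4d-o(1)}$ in both $\tr\FF$ and $\det(1+\FF)^{1/d}$.
For $d\ge3$, points (i) and (iv) give the exact growth exponent of the information that a linear population code can keep under the most detrimental input correlation.

\appendix*
\section{Proof of the uncertainty relation}

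We first prove a general inequality. Let $U$ and $V$ map $\mathbb R^n$ to a Euclidean space ${\cal E}$, and put $s=s_R(UV^T)$. We may assume $s>0$. Let $\gamma$ be continuous on ${\cal E}$, with $0\le\gamma(v)\le|v|$. Suppose that, for every linear contraction $\Pi:{\cal E}\to\mathbb R^R$,
\begin{equation}
{\rm Vol}\,\Pi\{\gamma\le t\}\le(\beta t)^R\qquad(t>0).
\label{eq:vol}
\end{equation}
We claim that
\begin{equation}
E\ln\gamma(U\bm\omega)+E\ln\gamma(V\bm y)\ge\ln(s/\beta^2)-4\ln14 .
\label{eq:gen}
\end{equation}

By the singular value decomposition, there are contractions $\Pi_1,\Pi_2:{\cal E}\to\mathbb R^R$ with $\Pi_1UV^T\Pi_2^T=s\,1$. Put $\bm Q=\Pi_2V\bm y$ and $\bm P=\Pi_1U\bm\omega/s$, where $\bm\omega=-i\nabla_{\bm y}$. Write $\bm y=s^{-1}U^T\Pi_1^T\bm Q+\bm y'$ with $\bm y'\in\ker\Pi_2V$. In these coordinates $\bm P=-i\nabla_{\bm Q}$. The Hilbert--Schmidt bound in the variable $\bm Q$ \cite{Donoho89} then gives
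\begin{equation}
\|1_K(\bm P)\,1_{K'}(\bm Q)\|\le({\rm Vol}\,K\ {\rm Vol}\,K')^{1/2}
\label{eq:HS}
\end{equation}
for Borel sets $K,K'\subset\mathbb R^R$.

Consider the nonnegative operators $f=\beta\gamma(V\bm y)$ and $g=\beta\gamma(U\bm\omega)/s$. By Eq.~(\ref{eq:vol}), the condition $f\le t$ confines $\bm Q$ to a set of volume at most $t^R$, and $g\le t$ does the same for $\bm P$. In particular $f$ and $g$ have no kernel. For integers $i$ and $j$, let $\Theta_i$ and $\Theta'_j$ be the spectral projections of $f$ on $(e^{i-1},e^i]$ and of $g$ on $(e^{j-1},e^j]$. Equation~(\ref{eq:HS}) gives $\|\Theta'_j\Theta_i\|\le\min(1,e^{(i+j)/2})$. For $\psi$ in the domain of $f^{1/4}$, it follows that
\begin{equation}
\|g^{-1/4}\Theta'_j\psi\|\le e^{1/2}\sum_ie^{-|i+j|/4}\,\|f^{1/4}\Theta_i\psi\| .
\end{equation}
Since $e^{1/2}\sum_ie^{-|i|/4}<14$, Young's inequality gives $\|g^{-1/4}\psi\|\le14\|f^{1/4}\psi\|$.

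Heinz's inequality \cite{Heinz51} states that such an inequality between nonnegative self-adjoint operators is preserved when both are raised to a power $\tau\in(0,1]$. Thus $E\,g^{-\tau/2}\le14^{2\tau}E\,f^{\tau/2}$ in the state $\phi$. By Jensen's inequality,
\begin{equation}
-E\ln g\le4\ln14+\frac2\tau\ln E\,f^{\tau/2}.
\end{equation}
Since $Ef<\infty$, the last term tends to $E\ln f$ as $\tau\to0$. This proves Eq.~(\ref{eq:gen}).

Lemma~\ref{lem:unc}(a) is the case ${\cal E}=\mathbb R$, $R=1$, $\gamma(v)=|v|$ and $\beta=2$.

For part (b), let ${\cal E}$ be the space of $m\times m$ matrices with the Hilbert--Schmidt norm. We verify Eq.~(\ref{eq:vol}) by the usual covering of low-rank matrices (compare Ref.~\cite{Candes11}). Suppose that $s_r(v)\le t'$ and $s_1(v)\le Kt'$, with $K\ge1$. Then $v$ is within $t'$, in operator norm, of a matrix $Kt'X_1X_2^T$, where $X_1$ and $X_2$ are $m\times r$ contractions. These contractions have a net of mesh $1/(2K)$ with at most $(6K)^{mr}$ points. Hence all such $v$ are covered by $(6K)^{2mr}$ balls of operator radius $2t'$, and each of these lies in a Hilbert--Schmidt ball of radius $2t'\sqrt m$. The unit ball of $\mathbb R^R$ has volume at most $(2\pi e/R)^{R/2}$. The image of this set of matrices under $\Pi$ therefore has volume at most
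\begin{equation}
(6K)^{2mr}\big(2t'\sqrt{2\pi em/R}\big)^R .
\label{eq:cover}
\end{equation}

Letting $t'\to0$ with $Kt'$ fixed shows that the matrices with $s_r=0$ contribute no volume, because $R>2mr$. Any other matrix with $\gamma\le t$ has $e^i\le s_1/s_r<e^{i+1}$ for some integer $i\ge0$, and then $s_r\le te^{-\delta i}$. We sum Eq.~(\ref{eq:cover}) with $K=e^{i+1}$ and $t'=te^{-\delta i}$. Since $\delta R=3mr$,
\begin{equation}
{\rm Vol}\,\Pi\{\gamma\le t\}\le(6e)^{2mr}\big(2t\sqrt{2\pi em/R}\big)^R\sum_{i\ge0}e^{-mri}
\le\big(Ct\sqrt{m/R}\big)^R
\end{equation}
with an absolute constant $C$. So Eq.~(\ref{eq:vol}) holds with $\beta=C\sqrt{m/R}$, and Eq.~(\ref{eq:gen}) becomes Eq.~(\ref{eq:unc}). \hfill$\square$

\end{document}
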